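# Compressing the Clusters of a Summary Causal DAG

Claude

*Autonomous unpublished manuscript*

## Abstract

A summary causal DAG groups many variables into a few clusters. The graph becomes small, but the data does not, since each node still stands for a high-dimensional vector. We ask how many bits of each cluster must be kept so that the summary, fitted to the compressed data, gives the interventional distributions of the variables of interest within error $\varepsilon$. The answer depends on one number, the *collider girth* $g$ of the summary. If $g\le 2$, no bounded number of bits suffices, and clusters of $n$ binary variables can require $\Omega(n)$ bits. If $3\le g<\infty$, the worst case is

$$\Theta\big(\varepsilon^{-2/(g-2)}\big)$$

bits per cluster, whatever the size of the clusters. If $g=\infty$, then $O(\log(1/\varepsilon))$ bits suffice, and propensity-score stratification is the simplest instance. We assume overlap, but no smoothness, sparsity or parametric form. The proof also determines how many parts a partition of a multipartite graph needs to preserve the density of a fixed subgraph.

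## 1 Introduction

Causal conclusions rest on a causal DAG, and a DAG over hundreds of variables is too large to inspect. Zeng et al. [1] therefore contract it to a summary with a few nodes. The do-calculus remains sound on such a summary [1, 2], so the analyst can reason about the small graph alone.

The formulas obtained in this way still condition on entire clusters, and a cluster of $n$ binary variables has $2^n$ states. To obtain a small causal *model*, each cluster must be replaced by a short code. Zeng et al. list such representations first among their open directions. For a single confounding cluster, the solution is classical.

**Example 1.** A database operator wants the effect of a cache hit $T$ on a missed deadline $O$. Both are driven by a large cluster $W$ of query features and system metrics. Stratifying on the propensity score $P(T=1\mid W)$ reduces the bias to $\varepsilon$ with $O(\log(1/\varepsilon))$ bits, however large $W$ is [3, 4]. ∎

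One might expect every summary to behave like this. Small changes to the graph show otherwise.

**Example 2.** Suppose the summary keeps the query features $Q$ and the system metrics $S$ as two independent clusters, each pointing to $T$ and $O$. There are models in which any short codes for $Q$ and $S$ leave a constant bias.

Now suppose there are two switches $T_1,T_2$ and a configuration cluster $R$, with

$$O\leftarrow Q\to T_1\leftarrow R\to T_2\leftarrow S\to O,\qquad T_1\to O\leftarrow T_2 .$$

Bounded codes exist again, and they need $\Theta(\varepsilon^{-2})$ bits. With three switches in the chain they need $\Theta(\varepsilon^{-1})$ bits, and with five, $\Theta(\varepsilon^{-1/2})$. ∎

This paper proves the general law behind these rates. Our contributions are as follows.

**The compression problem.** We define the number of bits that a summary requires and show that it is governed by the collider girth (Section 3).

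**Colliders as smoothing operators.** Each collider between two parts of a DAG contributes one Hilbert–Schmidt factor to their interaction. This yields a score that generalizes the propensity and prognostic scores (Section 4).

**A coding algorithm.** Quantizing these scores gives codes whose length does not depend on the size of the clusters (Section 5).

**Matching lower bounds.** The rate is optimal for every summary of finite collider girth. The bound applies to any causal model on the summary that fits the compressed data (Section 6).

**Consequences.** We show that preserving independences can conflict with compressibility, and we derive a sharp counting lemma (Section 7). Proofs are in the appendix.

## 2 Background

**Summary causal DAGs.** A summary $H$ is a DAG whose $k$ nodes partition the variables of a larger causal DAG [1]. Some nodes are declared *atomic* and consist of one binary variable, such as a treatment. The others are *clusters*.

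**Models.** A *model* on $H$ gives each node $v$ a finite state space $\Omega_v$, a kernel $p_v(x_v\mid x_{\mathrm{pa}(v)})$ and a *label* $\ell_v:\Omega_v\to\{\pm1\}$. The label $L_v=\ell_v(X_v)$ is the variable of interest in that node. An atomic node equals its label. The observational law is $P=\prod_v p_v$. Cluster state spaces and kernels are arbitrary, as in the canonical causal DAG of [1].

**Interventions.** An intervention is a node set $T$, possibly empty, with values $t\in\{\pm1\}^T$. It replaces the kernel of each $v\in T$ by $P(X_v=\cdot\mid L_v=t_v)$. We write $P^t$ for the resulting law. On atomic nodes this is Pearl's $do$-operator [6]. On a cluster it draws a fresh state with the prescribed label.

**Overlap.** Fix $\lambda\in(0,1/4]$. A node $v$ *has overlap* if both label values occur and, for all states,

$$p_v(x_v\mid x_{\mathrm{pa}(v)})\ \ge\ \lambda\,P\big(X_v=x_v\mid L_v=\ell_v(x_v)\big).$$

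For an atomic node, this says that both values always have probability at least $\lambda$. A model is *admissible* if its atomic nodes have overlap. An intervention is *admissible* if the nodes of $T$ have overlap. Nothing is assumed about the other clusters.

**Paths and colliders.** Paths and cycles ignore edge directions and repeat no node. A *collider* on a path or cycle is a node at which two of its edges meet head to head. The ancestor set $\mathrm{An}(v)$ includes $v$.

**Operators.** A function $\tau(\omega,\omega')$ of two independent random variables defines the operator $f\mapsto E[f(\omega)\tau(\omega,\omega')\mid\omega']$. Its Hilbert–Schmidt norm $\|\cdot\|_{HS}$ is $(E\tau^2)^{1/2}$. We write $\mathrm{TV}$ for total variation distance.

## 3 Problem Formulation

A useful representation should be short. It should also let the analyst treat the codes as the nodes of the summary and proceed as usual.

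### 3.1 Codes and the Fitted Model

**Definition 1 (Code).** A *$b$-bit code* $\varphi$ partitions each $\Omega_v$ into at most $2^b$ cells, on each of which $\ell_v$ is constant. We write $Z_v$ for the cell containing $X_v$.

**Definition 2 (Fitted model).** The *fitted model* $\hat P$ is the model on $H$ with kernels $P(Z_v\mid Z_{\mathrm{pa}(v)})$. At parent values of probability zero we use $P(Z_v)$. Its interventional law $\hat P^t$ uses $P(Z_v\mid L_v=t_v)$ for $v\in T$. The *error* of $\varphi$ is

$$\max_{(T,t)\text{ admissible}}\ \mathrm{TV}\big(P^t(L=\cdot),\ \hat P^t(L=\cdot)\big),$$

where $L$ is the vector of all labels.

Thus $\hat P^t$ is the truncated factorization evaluated on the compressed data. In Example 1 it is the stratified estimator.

### 3.2 The Cluster Compression Problem

**Problem 1.** Determine $b_H(\varepsilon)$, the least $b$ such that every admissible model on $H$ has a $b$-bit code of error at most $\varepsilon$.

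**Definition 3 (Collider girth).** Let $H^\circ$ be $H$ without the edges that leave atomic nodes. The *collider girth* $g$ of $H$ is the least number of colliders on a cycle of $H^\circ$. If $H^\circ$ has no cycle, $g=\infty$.

Example 1 has $g=\infty$. The first summary in Example 2 has $g=2$, and the chain with $m$ switches has $g=m+1$.

**Theorem 3.1.** *Let $H$ be a summary with collider girth $g$.*

1. *If $g\le2$, then $b_H(\varepsilon)=\infty$ for $\varepsilon\le1/48$. Clusters of $n$ binary variables can require $\Omega(n)$ bits.*
2. *If $3\le g<\infty$, then $b_H(\varepsilon)=\Theta(\varepsilon^{-2/(g-2)})$ as $\varepsilon\to0$.*
3. *If $g=\infty$, then $b_H(\varepsilon)=O(\log(1/\varepsilon))$. The summary of Example 1 attains this order.*

*The implied constants depend only on $H$ and $\lambda$.*

The upper bounds are Theorem 5.3. The lower bounds are Theorem 6.1 and Proposition 6.2.

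## 4 Colliders as Smoothing Operators

We start from a standard estimate on entropy numbers [17].

**Lemma 4.1.** *Let $D_1,\dots,D_p$ be linear maps between finite-dimensional Euclidean spaces, each of Hilbert–Schmidt norm at most 1, and let $0<\delta<1$. The image of the unit ball under $D_p\cdots D_1$ can be split into at most $\exp(16p\,\delta^{-2/p})$ sets of diameter at most $\delta$.*

The next theorem finds such products inside a causal model. Let $N$ be a model on a DAG $J$, let $u$ be a node, and let $U$ be a set of other nodes. Let $F=\prod_w f_w(X_w)$ with all $|f_w|\le1$, and put

$$R(x,x')=E_N[F\mid X_u=x,\ X_U=x'].$$

Under the hypotheses below, $X_u$ and $X_U$ are independent, and $x,x'$ range over their supports.

**Theorem 4.2 (Scores).** *Let $p\ge1$ and $0<\delta<1$. In each case below, $\Omega_u$ has a partition into at most $\exp(16p\,\delta^{-2/p})$ cells such that the stated bound holds whenever $x$ and $\tilde x$ share a cell.*

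*(a) If every path from $u$ to $U$ has at least $p+1$ colliders, then $\|R(x,\cdot)-R(\tilde x,\cdot)\|_{L^2(X_U)}\le\delta$.*

*(b) If every path from $u$ to $U$ has at least $p+2$ colliders, then $|R(x,x')-R(\tilde x,x')|\le\delta$ for all $x'$. The same partition works after any change to the kernels of the children of $U$.*

*If there is no path from $u$ to $U$, both conclusions hold with $\lceil2/\delta\rceil$ cells.*

**Proof intuition.** Arrange the independent noise variables in layers, according to how many colliders separate them from $u$. Then $F$ is a product of bounded functions of consecutive layers, and each such function is a Hilbert–Schmidt operator. Pushing a state $x$ through these operators gives its *score*, which Lemma 4.1 lets us quantize.

## 5 The Coding Algorithm

Assume $g\ge3$. We apply Theorem 4.2 with $p=g-2$, or in its no-path form if $g=\infty$. Put

$$\Lambda=\lambda^{-k},\qquad \delta=\frac{\varepsilon}{2k^24^k\Lambda}.$$

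Write $\mathrm{cp}(v)$ and $\mathrm{ap}(v)$ for the cluster parents and the atomic parents of $v$.

**Frozen models.** Take an admissible intervention $(T,t)$ and a label vector $y$ that agrees with $t$ on $T$. The *frozen model* $N$ is the model on $H^\circ$ obtained from $P^t$ by feeding the constant $y_a$ to the children of each atomic node $a$. The atomic nodes themselves remain random. There are at most $4^k$ frozen models. If $\mathcal C$ and $\mathcal A$ denote the clusters and the atomic nodes, then

$$P^t(L=y)=N(L=y),\qquad N(X_{\mathcal C}=x)\le\Lambda\,P(X_{\mathcal C}=x,\ X_{\mathcal A}=y_{\mathcal A}).\tag{1}$$

The equality holds because the kernels agree on the event $L=y$. The inequality follows by applying overlap to each atomic or intervened node.

**Algorithm 1.**

1. *Labels.* Partition each $\Omega_v$ by its label.
2. *Likelihood ratios.* For each frozen model $N$ and cluster $u$, refine by $\lfloor\delta^{-1}N(X_u=x)/P(X_u=x)\rfloor$, where $0/0=0$.
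3. *Balancing.* For each node $v$, let $B_v$ be its atomic proper ancestors in $H$. For each $y'\in\{\pm1\}^{B_v}$, take a frozen model with $T=\emptyset$ and values $y'$, restricted to the proper ancestors of $v$ in $H$. For each $u\in\mathrm{cp}(v)$, refine $\Omega_u$ by Theorem 4.2(a), with $U=\mathrm{cp}(v)\setminus\{u\}$ and $F=\mathbf 1[X_{B_v}=y']$.
4. *Edges.* Make a working copy of each frozen model $N$. For each cluster $v$ in turn:
   - For each working copy and each edge $v\to c$, temporarily replace the edge by $v'\to c$, where $v'$ is a new root uniform on $\Omega_v$. Refine $\Omega_v$ by Theorem 4.2(b), with $u=v'$, $U=\{v\}$ and $F=\mathbf 1[L=y]$.
   - The partition of $\Omega_v$ is now final. In each working copy, let each child of $v$ replace its input $X_v$ by its own independent draw from $N(X_v\mid Z_v)$. On cells of probability zero, leave the input unchanged.

The collider hypotheses hold in both uses. In Step 3, a path between two parents of $v$ closes into a cycle with one more collider, namely $v$. So the path has at least $g-1$ colliders. In Step 4, a path from $v'$ to $v$ becomes a cycle with the same colliders when $v'$ and $v$ are identified. So it has at least $g$.

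Let $N^\varphi$ be the final working copy of $N$. In it, each node sees its parents only through their codes.

**Lemma 5.1.** $|N(L=y)-N^\varphi(L=y)|\le k^2\delta$.

**Lemma 5.2.** $|N^\varphi(L=y)-\hat P^t(L=y)|\le2k^22^k\Lambda\delta$.

**Theorem 5.3.** *Algorithm 1 returns a code of error at most $\varepsilon$. It uses $O(\varepsilon^{-2/(g-2)})$ bits per cluster if $3\le g<\infty$, and $O(\log(1/\varepsilon))$ bits if $g=\infty$.*

**Example 3.** In Example 1, the score for the edge $W\to T$ is the propensity score. The score for $W\to O$ is $P(O=y_O\mid W,T=y_T)$, the prognostic score [5]. For an edge on a cycle, the score is in general a function rather than a number. ∎

## 6 Matching Lower Bounds

**Theorem 6.1.** *Let $g<\infty$ and let $d\ge2$ be a power of two. There is an admissible model on $H$, with at most $d+1$ binary variables per cluster, in which every code with $b\le d/100$ bits has error greater than*

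$$\frac{2^{-g}}{12}\,d^{-(g-2)/2}\quad\text{if }g\ge2,\qquad\qquad\frac1{48}\quad\text{if }g=1.$$

For $g\ge3$, choosing $d$ to be a small constant times $\varepsilon^{-2/(g-2)}$ gives the lower bound in Theorem 3.1(2).

**Proof intuition.** Around a cycle with $g$ colliders, we alternate random $d$-bit vectors with random indices into them. The labels of the colliders then have a joint correlation of order $d^{-(g-2)/2}$. A short code of a vector says little about a random coordinate. The fitted model must therefore either lose this correlation or mistake it for a causal effect.

**Proposition 6.2.** *For the summary of Example 1, $b_H(\varepsilon)\ge\frac12\log_2(1/\varepsilon)-O(1)$.*

Choosing other kernels on the codes does not avoid these bounds.

**Proposition 6.3.** *Let $\varepsilon<\lambda$, and let $Q$ be any model on $H$ whose states are the cells of $\varphi$. Suppose $\mathrm{TV}(Q,P(Z=\cdot))\le\varepsilon$, and suppose $\mathrm{TV}(Q^t(L=\cdot),P^t(L=\cdot))\le\varepsilon$ for all admissible interventions. Then $\varphi$ has error $O(\varepsilon)$.*

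## 7 Consequences

**Choosing a summary.** The collider girth is easy to compute. For each edge $v\to c$, split off $v'$ as in Step 4 and find a cheapest walk from $v'$ to $v$, charging one unit for each turn from a forward to a backward step. Appendix A.1 shows that walks and paths give the same minimum.

Zeng et al. prefer summaries that encode more independences. This preference can oppose compression. Keeping $Q$ and $S$ apart in Example 2 preserves $Q\perp S$ and gives $g=2$, while contracting them gives $g=\infty$. The five-node summary in [1, Fig. 2b] has three mutually adjacent clusters, so it has $g=1$.

**A sharp counting lemma.** Let $\Gamma$ be an undirected graph. Give each vertex $i$ a finite probability space $\Omega_i$, and each edge $ij$ a weight $W_{ij}:\Omega_i\times\Omega_j\to[0,1]$. The *density* is $E\prod_{ij}W_{ij}$. Given partitions of the $\Omega_i$, the *reduced density* is obtained by averaging each weight over pairs of cells.

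**Corollary 7.1.** *Let $\Gamma$ have girth $g<\infty$. In the worst case, $\exp(\Theta(\varepsilon^{-2/(g-2)}))$ cells per space are necessary and sufficient to bring the reduced density within $\varepsilon$ of the density.*

Weak regularity gives $\exp(O(\varepsilon^{-2}))$ cells for every $\Gamma$ [14]. That bound is thus optimal for this task exactly when $\Gamma$ contains a triangle.

## 8 Related Work

**Summary causal DAGs.** Anand et al. [2] develop identification for cluster DAGs, and Zeng et al. [1] study how to choose the clusters. Tikka et al. [7] and Nykänen et al. [8] study clusterings that preserve identifiability. These works keep the full state of each cluster.

**Scores and representations.** Cochran [3] analyzed the bias left by stratification, and the propensity and prognostic scores are due to [4, 5]. These results concern a single block of covariates. Melnychuk et al. [11] bound the confounding bias that a given representation introduces. Bing et al. [12] assume that mechanisms act through low-dimensional bottlenecks. We make no such assumption.

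**Causal abstraction.** Beckers et al. [9] define approximate abstractions. Xia and Bareinboim [10] interpret interventions on lossy representations as random draws, as we do in a simpler form. They add edges to the cluster DAG to account for lost information. We keep the graph and ask how much information must be retained. A regularity lemma is applied to causal feature learning in [13]. To our knowledge, no published work gives the optimal code length as a function of the graph.

**Techniques.** Frieze and Kannan [14] proved the weak regularity lemma, and Conlon and Fox [15] showed that its number of parts is optimal for regularity itself. Lovász [16] used girth to bound subgraph densities of signed kernels. Our lower bounds build on the information-theoretic argument for the index problem [18].

## 9 Conclusions & Limitations

Collider girth decides whether a summary can be turned into a small causal model, and at what rate. It offers a second criterion for choosing a summary, alongside the independences preserved.

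The codes are computed from the model, and we do not address learning them from samples. Our constants are exponential in the number of summary nodes. The guarantee covers the interventional laws of the labels, and does not say that the codes satisfy every independence of $H$. The lower bounds concern models on $H$ that answer all admissible queries, so an estimator built for one query may need fewer bits. Finally, we assume no hidden confounding between nodes. The rate for mixed graphs remains open.

## Appendix A: Proofs

We use one standard inequality. If $Q,Q'$ are models on the same DAG with kernels $q_v,q'_v$, then coupling them in topological order gives

$$\mathrm{TV}(Q,Q')\le\sum_vE_Q\,\mathrm{TV}\big(q_v(\cdot\mid X_{\mathrm{pa}(v)}),\,q'_v(\cdot\mid X_{\mathrm{pa}(v)})\big).\tag{2}$$

### A.1 Proofs for Section 4

**Proof of Lemma 4.1.** First take one map, with singular values $s_i$ satisfying $\sum s_i^2\le1$. Fix $r>0$ and put $s=r/\sqrt2$.

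The axes with $s_i>s$ span an ellipsoid $\mathcal E$ that contains the ball of radius $s$ in its span. Take a maximal $s$-separated subset of $\mathcal E$. The balls of radius $s/2$ around its points are disjoint and lie in $\frac32\mathcal E$. Comparing volumes and using $\ln x\le x^2/(2e)$, the subset has at most

$$\prod_{s_i>s}\frac{3s_i}{s}\le\exp\Big(\frac9{2es^2}\Big)\le\exp(4/r^2)$$

points. The remaining coordinates of an image point have norm at most $s$. So $\exp(4/r^2)$ balls of radius $r$ cover the image.

Now apply the next map to each covering ball and cover again. After $p$ maps we have at most $\exp(4p/r^2)$ balls of radius $r^p$. Take $r^p=\delta/2$. ∎

**Proof of Theorem 4.2.** Write each $X_w$ as a function of its parents and an independent finite noise variable. Then $X_w$ is a function of the noises of $\mathrm{An}(w)$. Call two nodes *linked* if they lie in a common set $\mathrm{An}(w)$. Let $\operatorname{dist}(a)$ be the number of links needed to reach $a$ from $\mathrm{An}(u)$.

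*Distances.* Put $m=p+1$ in case (a) and $m=p+2$ in case (b). We claim that $\operatorname{dist}(a)\ge m$ for all $a\in\mathrm{An}(U)$.

Suppose $\operatorname{dist}(a)=j$. There is then a walk from $u$ to $U$ that goes backward, then forward and backward $j$ times, and finally forward. Some of these stretches may be empty. The walk turns from forward to backward at most $j$ times. Erasing its loops leaves a path whose steps form a subsequence of the steps of the walk. This path has at most $j$ colliders, so $j\ge m$.

*Layers.* For $j<m$, let layer $j$ consist of the nodes at distance $j$. Let layer $m$ contain all other nodes, and let $\omega_j$ collect the noises of layer $j$. The $\omega_j$ are independent. The variable $X_u$ is a function of $\omega_0$, and $X_U$ is a function of $\omega_m$.

The nodes of each set $\mathrm{An}(w)$ are pairwise linked, so they lie in at most two consecutive layers. Assign the factor $f_w$ to the highest layer that $\mathrm{An}(w)$ meets, or to layer 1 if that layer is 0. This gives

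$$F=\prod_{j=1}^m\tau_j(\omega_{j-1},\omega_j),\qquad|\tau_j|\le1 .$$

The operator $D_j:L^2(\omega_{j-1})\to L^2(\omega_j)$ defined by $\tau_j$ has $\|D_j\|_{HS}\le1$.

*Scores.* Let $h_x(\omega_1)=E[\tau_1\mid X_u=x,\omega_1]$, which has norm at most 1. Define the score

$$\psi(x)=D_{p+1}\cdots D_2\,h_x .$$

By Lemma 4.1, the stated number of cells suffices to ensure $\|\psi(x)-\psi(\tilde x)\|\le\delta$ within each cell.

In case (a), $R(x,x')=E[\psi(x)(\omega_m)\mid X_U=x']$. The claim follows because conditional expectation is an $L^2$ contraction.

In case (b), $R(x,x')=\langle\psi(x),h'_{x'}\rangle$, where $h'_{x'}=E[\tau_m\mid\omega_{m-1},X_U=x']$ has norm at most 1. Cauchy–Schwarz gives the bound. A factor $f_w(X_w)$ involves the kernel or the noise of a child of $U$ only if $\mathrm{An}(w)$ meets $U$. Such a factor belongs to $\tau_m$. Hence the distances between scores do not depend on those kernels.

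*No path.* Here $R(x,x')=\alpha(x)\alpha'(x')$ with $|\alpha|,|\alpha'|\le1$, and $\alpha$ depends only on the connected component of $u$. Divide the range of $\alpha$ into intervals of length $\delta$. ∎

### A.2 Proofs for Section 5

The conclusions of Theorem 4.2 persist when the partition is refined.

**Proof of Lemma 5.1.** Consider the moment when Step 4 modifies the children of $v$ in a working copy, and modify them one at a time. Let $c$ be the next child. In the current model, replace $v\to c$ by $v'\to c$ and put

$$R(x,x')=E\big[\mathbf 1[L=y]\ \big|\ X_{v'}=x,\ X_v=x'\big].$$

This model differs from the one used to refine $\Omega_v$ only in the kernels of other children of $v$. So Theorem 4.2(b) applies to it.

The value of $X_v$ does not depend on the input given to $c$. Before $c$ is modified, the probability of $L=y$ is therefore $E\,R(X_v,X_v)$. Afterwards it is $E\,R(\tilde X,X_v)$, where the draw $\tilde X$ is independent of all other noise given $X_v$. Since $\tilde X$ and $X_v$ share a cell, the change is at most $\delta$. There are fewer than $k^2$ edges. ∎

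**Proof of Lemma 5.2.**

*The codes in $N^\varphi$.* Distinct parents of a node in $H^\circ$ have disjoint ancestor sets, since otherwise some cycle would have one collider. So they are mutually independent in every model on $H^\circ$.

By induction in topological order, each $X_v$ has the same law in $N^\varphi$ as in $N$: its redrawn inputs are independent and have the correct marginals. It follows that the codes in $N^\varphi$ form a model with kernels $N(Z_v\mid Z_{\mathrm{cp}(v)})$, in which $Z_{\mathrm{cp}(v)}$ has the same law as in $N$.

Let $\hat N$ be $\hat P^t$ frozen at $y$, so that $\hat N(L=y)=\hat P^t(L=y)$. We compare the codes in $N^\varphi$ with $\hat N$ using (2). Their kernels agree on $T$.

Fix $v\notin T$, and define two measures on the states of its cluster parents:

$$\nu(x)=N(X_{\mathrm{cp}(v)}=x),\qquad\pi(x)=P(X_{\mathrm{cp}(v)}=x,\ X_{\mathrm{ap}(v)}=y_{\mathrm{ap}(v)}).$$

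At parent codes $z$, the two kernels of $v$ are the images of $\nu(\cdot\mid z)$ and $\pi(\cdot\mid z)$ under one and the same Markov kernel. It suffices to compare these two conditional laws.

*A common reference.* Let $K$ redraw each $x_u$, $u\in\mathrm{cp}(v)$, independently from $P(X_u\mid Z_u)$. For a measure $\mu$ put

$$e(\mu)=\|\mu-\mu K\|_1=\sum_z\mu(z)\,\|\mu(\cdot\mid z)-K(\cdot\mid z)\|_1 .$$

By Step 2, redrawing changes each marginal of a frozen model by at most $\delta$ in $\ell_1$. Since $\nu$ is a product measure, $e(\nu)\le k\delta$.

Now split $\pi$ according to the value $y'$ of $X_{B_v}$. There are at most $2^k$ terms. If $N'$ is the corresponding model from Step 3, the term equals $\rho\nu'$, where

$$\nu'(x)=N'(X_{\mathrm{cp}(v)}=x),\qquad\rho(x)=N'(X_{B_v}=y'\mid X_{\mathrm{cp}(v)}=x).$$

By Step 3, averaging $\rho$ over the cells of one parent changes it by at most $\delta$ in $L^2(\nu')$. These averaging operators are commuting contractions. So $\bar\rho=E_{\nu'}[\rho\mid Z_{\mathrm{cp}(v)}]$ is within $k\delta$ of $\rho$.

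The function $\bar\rho$ takes values in $[0,1]$ and is constant on cells, so $(\bar\rho\nu')K=\bar\rho\,(\nu'K)$. Therefore

$$e(\rho\nu')\le2\|(\rho-\bar\rho)\nu'\|_1+e(\nu')\le3k\delta .$$

Summing over $y'$ gives $e(\pi)\le3k2^k\delta$.

*Conclusion.* By (1), $\nu\le\Lambda\pi$. Hence

$$\sum_z\nu(z)\,\mathrm{TV}\big(\nu(\cdot\mid z),\pi(\cdot\mid z)\big)\le\tfrac12\big(e(\nu)+\Lambda e(\pi)\big)\le2k2^k\Lambda\delta .$$

Sum over $v$ and apply (2). ∎

**Proof of Theorem 5.3.** By (1) and the two lemmas, the probability of each label vector is off by at most $3k^22^k\Lambda\delta$. There are at most $2^k$ label vectors, so the error is at most $\frac32k^24^k\Lambda\delta\le\varepsilon$.

Each cluster is refined $O(k4^k)$ times. A refinement in Step 2 has at most $\Lambda/\delta+1$ cells, by (1). Those in Steps 3 and 4 have the sizes given by Theorem 4.2. Taking logarithms and adding gives the stated lengths. ∎

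### A.3 Proofs for Section 6

**The index kernel.** Let $a$ be uniform on $\{\pm1\}^d$. Let $(j,\sigma)$ be an independent uniform *signed index* in $[d]\times\{\pm1\}$, and put $W=\sigma a_j$. We need three facts.

- **(I1)** Averaging $W$ over either argument gives zero.
- **(I2)** The operator defined by $W$ has norm $d^{-1/2}$. Indeed, $W=d^{-1/2}\sum_ia_i\cdot\big(\sqrt d\,\sigma\mathbf 1[j=i]\big)$ is a singular value decomposition.
- **(I3)** Let $Z$ be a function of $a$ and independent coins, taking at most $2^b$ values, with $b\le d/100$. Then $\|E[W\mid Z,j,\sigma]\|_2\le\beta:=0.118$.

For (I3), Pinsker's inequality and the independence of the coordinates of $a$ give

$$\frac1d\sum_iE\big(E[a_i\mid Z]\big)^2\le\frac2d\sum_iI(a_i;Z)\le\frac{2b\ln2}{d}<\beta^2 .$$

**Proof of Theorem 6.1.**

*Choosing a cycle.* Among the cycles of $H^\circ$ with $g$ colliders, choose a shortest one. It has no chord in $H^\circ$. A chord would split it into two shorter cycles with at most $g+1$ colliders in total, because only the head of the chord can add to the count, and by at most one. Each of these cycles has at least $g$ colliders. This forces $g=1$ and contradicts the choice of a shortest cycle.

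The non-colliders of the cycle have outgoing edges in $H^\circ$, so they are clusters. Hence any further edge of $H$ between nodes of the cycle leaves an atomic collider.

In the models below, each node off the cycle is an independent fair sign, ignored by its children. Such nodes drop out of all fitted kernels. Each non-collider on the cycle carries an independent fair sign as its label, in addition to the value specified below. Each collider consists of its label alone.

**Case $g\ge2$.** Around the cycle, sources and colliders alternate as $S_1,C_1,\dots,S_g,C_g$. Number them so that $C_g$ is the last collider in a topological order of $H$. Then $C_g$ is not a parent of any node on the cycle.

The source $S_i$ draws an independent value $A_i$. This is a uniform vector for odd $i$ and a uniform signed index for even $i$. The value is copied along both branches that leave $S_i$. For $i<g$, let $W_i$ be the index kernel on $(A_i,A_{i+1})$. Put

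$$G=E\Big[\prod_{i<g}W_i\ \Big|\ A_1,A_g\Big],\qquad W_g=\operatorname{sign}G .$$

The collider $C_i$ is a sign $Y_i$ with conditional mean $W_i/2$. Every collider has overlap, and the model is admissible.

*The true values.* Average over $A_2,\dots,A_{g-1}$ in turn. For even $g$, with $A_1=a$ and $A_g=(j,\sigma)$, this gives $G=d^{-(g-2)/2}\sigma a_j$. For odd $g$ it gives $G=d^{-(g-1)/2}\langle A_1,A_g\rangle$.

A sum of $d$ independent signs has second moment $d$ and fourth moment at most $3d^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{d/3}$. In both cases,

$$E|G|\ge d^{-(g-2)/2}/\sqrt3.\tag{3}$$

Consider the contrast

$$\Delta=E\Big[\prod_{i\le g}Y_i\Big]-2^{-(g-1)}\sum_{y\in\{\pm1\}^{g-1}}\Big(\prod_{i<g}y_i\Big)\,E\big[Y_g\mid do(Y_{<g}=y)\big].$$

In the true model the interventions have no effect on $Y_g$, so the sum vanishes. Thus $\Delta=2^{-g}E|G|$. We now bound the fitted value $\hat\Delta$.

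*The fitted kernels.* View a nonempty set $I\subseteq[g-1]$ as a set of edges of the path $A_1,\dots,A_g$. At least two vertices meet exactly one edge of $I$. Averaging over such a vertex annihilates $\prod_{l\in I}W_l$, by (I1).

For any $i$, one such vertex differs from $A_i$. So $A_i$ is independent of $(Y_l)_{l<g}$. If $i<g$ and $i\notin I$, one such vertex differs from both $A_i$ and $A_{i+1}$. So $(A_i,A_{i+1},Y_i)$ is independent of $(Y_l)_{l\ne i,g}$. The extra atomic parents therefore drop out of every fitted kernel except that of $C_g$.

Let $Z_i^-$ and $Z_i^+$ be the codes of the nodes that deliver $A_i$ to $C_{i-1}$ and to $C_i$, where $C_0=C_g$. In the fitted model, the pairs $(Z_i^-,Z_i^+)$ are independent over $i$, and each code has its true marginal. Intervening on the colliders does not change their law.

Given the codes, the fitted $Y_1,\dots,Y_{g-1}$ are independent, with means

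$$w_i=\tfrac12E_P[W_i\mid Z_i^+,Z_{i+1}^-].$$

The fitted mean of $Y_g$ is some function $h(Z_g^+,Z_1^-,y)$ with values in $[-1,1]$. Expand it as $h=\sum_{I\subseteq[g-1]}h_I\prod_{i\in I}y_i$, where each $h_I$ is a function of $(Z_g^+,Z_1^-)$ with $|h_I|\le1$. Writing $\hat E$ for expectation in the fitted model,

$$\hat E\Big[\prod_{i\le g}Y_i\Big]=\sum_{I\subseteq[g-1]}\hat E\Big[h_{[g-1]\setminus I}\prod_{i\in I}w_i\Big].$$

The term $I=\emptyset$ is exactly the interventional part of $\hat\Delta$. If $I$ is nonempty and proper, some pair $(Z_l^-,Z_l^+)$ with $2\le l\le g-1$ enters exactly one factor, and the term vanishes by (I1). Hence

$$\hat\Delta=\hat E\Big[h_\emptyset\prod_{i<g}w_i\Big].$$

*Bounding the fitted value.* Let $M_i:L^2(Z_{i+1}^-)\to L^2(Z_i^+)$ be the operator defined by $w_i$. It is a compression of the operator defined by $W_i/2$. So $\|M_i\|\le\frac12d^{-1/2}$ by (I2), and $\|M_1\|_{HS}\le\beta/2$ by (I3).

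Let $V_i:L^2(Z_i^+)\to L^2(Z_i^-)$ be conditional expectation in the fitted model, which is a contraction. The fitted conditional expectation of $\prod_{i<g}w_i$, given the first and last pairs of codes, is the kernel of $M_1V_2M_2\cdots V_{g-1}M_{g-1}$. By Cauchy–Schwarz,

$$|\hat\Delta|\le\|M_1\|_{HS}\prod_{i=2}^{g-1}\|M_i\|\le2^{-g}\cdot2\beta\,d^{-(g-2)/2}.\tag{4}$$

Since $1/\sqrt3-2\beta>1/3$, inequalities (3) and (4) give

$$\Delta-\hat\Delta>\tfrac13\,2^{-g}d^{-(g-2)/2}.$$

A code of error $\varepsilon$ changes each expectation of a sign by at most $2\varepsilon$, so $|\Delta-\hat\Delta|\le4\varepsilon$. The bound follows.

**Case $g=1$.** The cycle consists of two directed paths from a source to a collider $Y$, and it has no chord in $H$. Let $u,u'$ be the parents of $Y$ on the cycle, with $u'$ different from the source.

The source draws a uniform vector $a$, and every non-collider other than $u'$ copies it. The node $u'$ draws a uniform index $j$ and a sign $\sigma$ of mean $a_j/2$. The collider $Y$ has mean $W/2$, where $W=\sigma a_j$. Both $u'$ and $Y$ have overlap.

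Intervene on $u'$ and average over its two label values. Then $(j,\sigma)$ is uniform and independent of $a$, so the true mean of $Y$ is zero. In the fitted model, $Z_u$ and $Z_{u'}$ become independent, with their true marginals.

Observationally, $(a,j,\sigma)$ has density $1+W/2$ with respect to the product law. Let $w$ be the conditional mean of $W$ given $(Z_u,Z_{u'})$ under the product law. Since $W^2=1$,

$$E_P[Y\mid Z_u,Z_{u'}]=\frac{w+1/2}{2+w}=\frac14+\frac{3w}{8+4w}.$$

By (I3), the fitted interventional mean is at least $\frac14-\frac34\beta>0.16$. One of the two interventions therefore has error greater than $0.08$. ∎

**Proof of Proposition 6.2.** Let the cluster hold an independent fair label and a number $s$, uniform on a fine grid in $[-\frac12,\frac12]$. Let $T$ and $O$ be conditionally independent signs of mean $s$. The true effect of $T$ on $O$ is zero. A direct calculation gives the fitted effect

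$$E\left[\frac{2\operatorname{Var}(s\mid Z)}{1-E[s\mid Z]^2}\right]\ge2E\operatorname{Var}(s\mid Z).$$

As the grid is refined, the least value of $E\operatorname{Var}(s\mid Z)$ over $b$-bit codes tends to $4^{-b}/12$. This is the quantization error of the uniform law with $2^b$ points. Hence $4\varepsilon\ge4^{-b}/6$. ∎

**Proof of Proposition 6.3.** If two joint laws are within $\varepsilon$, their conditional laws are within $2\varepsilon$ on average under either law. So the kernels of $\hat P$ and $Q$ differ by at most $2\varepsilon$ on average under $Q$. By (2), $\mathrm{TV}(\hat P,Q)\le2k\varepsilon$. The kernels therefore differ by at most $(2k+2)\varepsilon$ on average under $\hat P$.

Averaging the overlap inequality shows that $\hat P^t\le\Lambda\hat P$. For $v\in T$ we have $P(L_v=t_v)\ge\lambda$, so the two intervention kernels at $v$ differ by at most $2\varepsilon/\lambda$. A second use of (2) gives

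$$\mathrm{TV}(\hat P^t,Q^t)\le k\big((2k+2)\Lambda+2/\lambda\big)\varepsilon .$$

The triangle inequality completes the proof. ∎

### A.4 Proof for Section 7

**Proof of Corollary 7.1.** Make each vertex of $\Gamma$ a root cluster. Make each edge $ij$ an atomic child of $i$ and $j$ that equals $1$ with probability $W_{ij}$. The collider girth of this DAG is $g$.

Run Step 4 on this single model, with $F$ the indicator that all atomic nodes equal $1$. The proof of Lemma 5.1 uses no overlap and applies to this $F$. The mean of $F$ is the density before the step and the reduced density after it. This gives the upper bound.

For the lower bound, put the weights $(1+W_i)/2$ from the proof of Theorem 6.1 on a shortest cycle, and weight 1 on all other edges. Every $W_i$, including $W_g$, averages to zero over either argument. So do the cell averages $\bar W_i$.

The density is therefore $2^{-g}(1+E|G|)$, and the reduced density is $2^{-g}(1+E\prod_i\bar W_i)$. With at most $2^{d/100}$ cells, the argument for (4) gives $|E\prod_i\bar W_i|\le\beta\,d^{-(g-2)/2}$. By (3), the two densities differ by $\Omega(d^{-(g-2)/2})$. ∎
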